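# Active Learning of Halfspaces via Pseudorandom Query Synthesis, Assuming LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a learner can keep the exponential savings of query synthesis while its queries look like random samples. A monitor of polynomial size sees the queries but not the answers. Its prior on the unit normal of the target halfspace in $\mathbb R^d$ has density at most $r^{-d}$, so $r=1$ means that it knows nothing. Answers are flipped with probability $\rho$, and $1/r$ and $1/(1-2\rho)$ are polynomial in $d$.

We construct an efficient learner, *layered synthesis* (LS), that reaches error $\epsilon$ with $O\big(d^{3/2}\log d\,\log^2(1/\epsilon)/(r(1-2\rho)^2)\big)$ queries. Under the learning with errors (LWE) assumption with subexponential modulus-to-noise ratio, and for $\epsilon\ge2^{-d^c}$ with $c<1/2$, no such monitor distinguishes these queries from independent Gaussian vectors.

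We also prove an unconditional lower bound for learners that are not told the prior. For $r\le1/4$ and $\epsilon\le r^2$, it shows that our dependence on $r$ and $\rho$ is optimal up to logarithmic factors. A factor $\sqrt d\,\log(1/\epsilon)\,\mathrm{polylog}\,d$ separates the two bounds. For the uniform prior we remove the $\sqrt d$ under a stronger, nonstandard assumption.

## 1 Introduction

A passive learner needs $\Omega(d/\epsilon)$ uniformly random examples to find a halfspace to accuracy $\epsilon$ (Long 1995). A learner that builds its own queries needs far fewer. The dimension coupling algorithm DC of Chen, Hassani, and Karbasi (2017) uses $O(d\log(d/\epsilon))$ queries at any fixed noise level and confidence.

One motivation for DC is adversarial reverse engineering, where the learner wants to escape notice. DC itself is easy to notice, since it makes long runs of queries in a single plane. Other fast learners crowd their queries near a hyperplane. We study how far DC can be improved in this respect: can its queries be made to look like those of passive learning?

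The target is a unit vector $h^*\in S^{d-1}$. A query is a nonzero $x\in\mathbb R^d$. Its answer is $\mathrm{sign}\langle x,h^*\rangle$, flipped independently with probability $\rho<1/2$. After $m$ queries the learner must output a unit vector $\hat h$ with $\|\hat h-h^*\|<\epsilon$, where $\epsilon\le1/2$.

A *monitor* is a circuit of size $\mathrm{poly}(d)$ that reads the queries and outputs a bit. It sees neither the answers nor the learner's coins. Its knowledge of the target is described by a prior $\pi$, from which $h^*$ is drawn. For $0<r\le1$, we call $\pi$ **$r$-spread** if its density with respect to the uniform distribution is at most $r^{-d}$. The uniform prior is $1$-spread, and the uniform prior on a cap of radius $4r$ is $r$-spread. The monitor may depend on $\pi$ and on the learner's code.

The monitor's *advantage* is the absolute difference between its acceptance probabilities on the learner's queries and on $m$ independent $N(0,I_d)$ vectors. The queries are *pseudorandom* if every monitor has negligible advantage, meaning $d^{-\omega(1)}$. After normalization, such queries are indistinguishable from uniform points on the sphere.

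Our main contribution is a noise-tolerant learner whose queries are pseudorandom under LWE, with query complexity polylogarithmic in $1/\epsilon$. We complement it with a lower bound. For fixed $\rho$, the results compare as follows.

| | Queries | Pseudorandom? |
|---|---|---|
| Random sampling | $\tilde\Theta(d/\epsilon)$ | yes |
| DC | $O(d\log(d/\epsilon))$ | no |
| LS (Theorem 2) | $O(d^{3/2}r^{-1}\log d\,\log^2(1/\epsilon))$ | for all $r$-spread priors, under Assumption 1 (LWE) |
| LS (Theorem 3) | $d\,\mathrm{polylog}(d/\epsilon)$ | for the uniform prior, under the nonstandard Assumption 2 |
| Lower bound (Theorem 4; $r\le\frac14$, $\epsilon\le r^2$) | $\tilde\Omega(d\,r^{-1}\log(1/\epsilon))$ | required for all $r$-spread priors |

In this range, the polynomial price of hiding is set by the accuracy $r$ that the monitor already has. The accuracy $\epsilon$ that the learner wants enters only logarithmically.

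Section 2 gives a subroutine that halves the error of an estimate. Section 3 builds LS from it and states its guarantees. Section 4 gives the lower bound, and Section 5 discusses earlier work. The proofs are in the Appendix.

**Conventions.** We write $\mathbb T=\mathbb R/\mathbb Z$ and $\tau=\ln d$, and $\varphi$ for the standard Gaussian density. As is usual for continuous versions of LWE, algorithms and reductions are described with real numbers and are meant to be run with $\mathrm{poly}(d)$ bits of precision.

## 2 Refine: Solving the Problem at One Scale

Suppose that we know $h^*$ to within about $\sigma$. Useful queries then lie in a slab of width about $\sigma$ around the estimated boundary. We disguise this slab as one of many equally spaced parallel layers.

For $w\in\mathbb R^d$ and a frequency $\Gamma\ge1$, let $\mathcal L(w,\sigma)$ be the law of the pair $(x,k)\in\mathbb R^d\times\mathbb Z$ with density proportional to
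$$\varphi(x)\exp\Big(-\frac{(\langle x,w\rangle-k/\Gamma)^2}{2\sigma^2}\Big).$$
The layer index $k$ has probability proportional to $\exp\big(-k^2/(2\Gamma^2(\|w\|^2+\sigma^2))\big)$. Given $k$, the vector $x$ is Gaussian with mean $kw/(\Gamma(\|w\|^2+\sigma^2))$ and covariance $\Sigma$, where
$$\Sigma^{-1}=I+ww^\top/\sigma^2. \tag{1}$$
A sample therefore costs $O(d)$ operations. We call it *central* if $k=0$. The learner submits all samples as queries and uses only the answers to the central ones.

Let $0<\kappa\le1/2$ be a second parameter. For a large absolute constant $c_0$, put
$$N=\Big\lceil\frac{c_0\,d}{\kappa^2(1-2\rho)^2}\Big\rceil,\qquad B=\lceil14\,\Gamma N\rceil .$$

> **Algorithm 1: Refine$(\hat h,\sigma)$**
>
> 1. Draw $g\sim N(0,I_d)$ and set $w=\hat h+\sigma g/\sqrt d$.
> 2. Draw $B$ independent pairs $(x,k)$ from $\mathcal L(w,\sigma)$ and query each $x$.
> 3. If fewer than $N$ pairs are central, return $\hat h$.
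> 4. Let $x_1,\dots,x_N$ be the first $N$ central queries and $y_1,\dots,y_N$ their answers. Return the unit vector in the direction of $\Sigma^{-1}\sum_iy_ix_i$.

**Theorem 1 (Proof in Appendix A).** *Let $0<\sigma\le1/2$, and let $\hat h$ be a unit vector with $\|\hat h-h^*\|\le\kappa\sigma$. With probability at least $1-3e^{-d/4}$, Refine$(\hat h,\sigma)$ returns a unit vector within distance $\kappa\sigma/2$ of $h^*$.*

Line 1 deliberately worsens the estimate, from error at most $\kappa\sigma$ to error about $\sigma$. This does not help the learning. It is what allows us to prove that repeated calls stay hidden.

## 3 Layered Synthesis Based Framework

Let $J=\lceil\log_2(1/\epsilon)\rceil$ and $\sigma_j=2^{-j}$.

> **Algorithm 2: Layered Synthesis (LS)**
>
> 1. Stage $0$: query $N$ independent $N(0,I_d)$ vectors. Let $\hat h_0$ be the unit vector in the direction of $\sum_iy_ix_i$.
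> 2. Stage $j=1,\dots,J$: set $\hat h_j=\text{Refine}(\hat h_{j-1},\sigma_j)$.
> 3. Return $\hat h_J$.

We write $w_j$ and $g_j$ for the vectors drawn in line 1 of Refine at stage $j$. The total number of queries is
$$m=N+JB=O\Big(\frac{\Gamma Jd}{\kappa^2(1-2\rho)^2}\Big). \tag{2}$$

Two examples explain why the layers are hard to see and where the difficulty lies.

**Example 1 (one stage).** Write $\Gamma w=\tau s+f$, where the integer vector $s$ holds the leading digits of the coordinates of $h^*$. For Gaussian $x$, the vector $a=\tau x\bmod1$ is nearly uniform, and
$$\Gamma\langle x,w\rangle\equiv\langle a,s\rangle+\langle x,f\rangle\pmod 1 .$$
If $f$ is known, the fact that $x$ lies near a layer is a noisy linear equation in $s$ modulo $1$. This is an LWE sample whose secret is part of the target.

**Example 2 (two stages).** The next stage uses the same $s$ and a new offset $f'$. The learner computes its new estimate from the central queries, and which queries are central depends on $s$. A reduction that does not know $s$ therefore cannot compute $f'$. We cannot switch to a fresh secret either, because every stage must point toward $h^*$.

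The noise in line 1 of Refine resolves this circularity. It limits what each new offset reveals about $s$ to $O(\kappa^2d)$ bits. With $\kappa^2$ of order $1/J$, the secret still has $\Omega(d)$ bits of entropy given all the offsets.

**Assumption 1 (LWE).** *There are a dimension $n$, a prime $q$ and a noise rate $\alpha$, all depending on $d$, with*
$$n\log q=o(d),\qquad 1/q\le\alpha\le\epsilon\,d^{-\omega(1)},$$
*for which the following holds. Let $A\in\mathbb Z_q^{n\times(d+1)}$ and $b\in\mathbb Z_q^n$ be uniform, and let $e\sim N(0,\alpha^2I)$. Given $A$, circuits of size $\mathrm{poly}(d)$ have negligible advantage in distinguishing $A^\top b/q+e\bmod1$ from a uniform point of $\mathbb T^{d+1}$.*

If $\epsilon\ge2^{-d^c}$ with $0<c<1/2$, we may take $n=\lceil\sqrt d\rceil$, $\alpha=2^{-n^{c'}}$ with $2c<c'<1$, and $q$ of order $n/\alpha$. This is the usual LWE assumption with subexponential modulus-to-noise ratio. It follows from the worst-case hardness, for quantum circuits, of approximating lattice problems within $\tilde O(n/\alpha)$ (Regev 2009; Peikert, Regev, and Stephens-Davidowitz 2017). For $\epsilon=1/\mathrm{poly}(d)$, a slightly superpolynomial ratio is enough.

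**Theorem 2 (Proof in Appendix B).** *Let $1/r$ and $1/(1-2\rho)$ be at most $\mathrm{poly}(d)$. Run LS with $\Gamma=4\tau\sqrt d/r$ and $\kappa=1/(2\sqrt J)$.*

1. *LS makes*
$$O\Big(\frac{d^{3/2}\log d\,\log^2(1/\epsilon)}{r\,(1-2\rho)^2}\Big)$$
*queries, at $O(d)$ operations each. For every $h^*$, its error is less than $\epsilon$ with probability at least $1-(3J+1)e^{-d/4}$.*
2. *Under Assumption 1, its queries are pseudorandom for every $r$-spread prior.*

The learner needs only $r$ and an upper bound on $\rho$. It is not told the prior, and the prior need not be efficiently samplable.

The extra factor $\sqrt d$ is the number of layers that our reduction from LWE needs. About $\log d$ layers suffice if continuous LWE is exponentially hard when samples are limited.

**Assumption 2 (with parameter $1\le\ell\le d$).** *Let $S$ be uniform on the sphere of radius $\tau$ in $\mathbb R^{d-1}$. Consider any polynomial number of pairs $(u,\langle u,S\rangle+e\bmod1)$, with independent $u\sim N(0,I_{d-1})$ and $e\sim N(0,\epsilon^2)$. Circuits of size $2^\ell\mathrm{poly}(d)$ have negligible advantage in distinguishing them from pairs whose second entry is uniform and independent.*

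**Theorem 3 (Proof in Appendix C).** *Let $\epsilon\ge2^{-d}$ and $1/(1-2\rho)\le\mathrm{poly}(d)$. Run LS with $\Gamma=\sqrt2\,\tau$ and $\kappa^2=\ell/(4dJ)$. It has the accuracy guarantee of Theorem 2 and makes*
$$O\Big(\frac{d^2}{\ell}\cdot\frac{\log d\,\log^2(1/\epsilon)}{(1-2\rho)^2}\Big)$$
*queries. Under Assumption 2, they are pseudorandom for the uniform prior.*

For $\ell=d/\log^2(d/\epsilon)$ and fixed $\rho$, this is within a polylogarithmic factor of DC. We know of no attack on Assumption 2 at this value of $\ell$. In particular, the algorithm of Bruna et al. (2021) needs $\exp(\Theta(\tau^2))$ samples, which is superpolynomial. We also know of no reduction to it from a standard problem, so Theorem 2 is our main result.

## 4 Lower Bound

The factor $1/(r(1-2\rho)^2)$ in Theorem 2 cannot be avoided, up to logarithms. This holds even for a learner with unlimited running time that only has to keep the advantage below a constant.

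**Theorem 4 (Proof in Appendix D).** *Let $d\ge4$, $r\le1/4$ and $\epsilon\le r^2$. Suppose that a learner makes $m$ queries and, for every $h^*$, has error less than $\epsilon$ with probability at least $2/3$. If*
$$m\sqrt{\ln(20m)}<\frac{d\,\ln(1/\epsilon)}{3000\,r\,(1-2\rho)^2},$$
*then for some $r$-spread prior, a monitor that counts the normalized queries in one fixed slab has advantage greater than $1/10$.*

Two questions remain open. One is whether the $\sqrt d$ between Theorems 2 and 4 can be removed under Assumption 1. The other is whether $\mathrm{poly}(d)$ pseudorandom queries can reach every accuracy $2^{-\mathrm{poly}(d)}$. Our upper bounds say nothing about monitors that see the answers or have unbounded size.

## 5 Related Work

Chen, Hassani, and Karbasi (2017) study noisy query synthesis with no constraint on how the queries look. Our query model and error measure are theirs, and the reference distribution is their random sampling baseline. The learning step in Refine is not new. It combines localization near the current boundary (Balcan, Broder, and Zhang 2007), in the Gaussian form of Diakonikolas, Kane, and Stewart (2018), with the averaging estimator of Servedio (1999).

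The closest work in aim is covert learning. Canetti and Karchmer (2021) use the hardness of learning parity with noise to hide membership queries for parities and decision trees. Their eavesdropper also sees the answers, so it is stronger than ours in that respect. Karchmer (2023) uses covert learners to defeat efficient defenses that examine the query distribution. These results concern Boolean inputs. They do not address queries that must converge to an unknown real hyperplane. We know of no earlier halfspace learner with pseudorandom queries and query complexity polylogarithmic in $1/\epsilon$.

An observer who sees queries but not answers appears in private sequential learning (Tsitsiklis, Xu, and Xu 2018; Xu, Xu, and Yang 2021). There the observer is unbounded, and the learner hides the location of the target rather than the fact that it is searching. Practical query monitors are studied by Chen, Carlini, and Wagner (2020), and their limits for language models by Khilar (2026).

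The distribution of $x$ under $\mathcal L(w,\sigma)$ is the homogeneous continuous LWE distribution of Bruna et al. (2021). It is a version of the "parallel pancakes" of Diakonikolas, Kane, and Stewart (2017), and Goldwasser et al. (2022) used it to hide backdoors. We pass from LWE samples to Gaussian vectors as Gupte, Vafa, and Vaikuntanathan (2022) do.

The lossy-matrix argument for imperfect secrets is due to Goldwasser et al. (2010). Brakerski and Döttling (2020) bound the entropy that a secret keeps under Gaussian noise, and Bai et al. (2015) develop the use of Rényi divergence in lattice reductions. The proof of Theorem 3 is in the spirit of Pietrzak's (2009) result that weak pseudorandom functions tolerate leakage. What is new here is a reduction in which the hidden direction is not known to the party generating the samples, and is re-estimated from the answers to those same samples.

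## Appendix

Throughout, we write $h$ for $h^*$.

### A Proof of Theorem 1

With probability at least $1-e^{-d/2}$ we have $\|g\|\le2\sqrt d$. In that case $\|w-h\|\le3\sigma$ and $\|w\|\le2$. Comparing the sum over layer indices with an integral gives
$$\Pr[k=0]\ge\frac1{1+\Gamma\sqrt{2\pi(\|w\|^2+\sigma^2)}}\ge\frac1{7\Gamma}.$$
The expected number of central queries is therefore at least $2N$. By the Chernoff bound, there are at least $N$ of them except with probability $e^{-N/4}\le e^{-d/4}$. Given the layer indices, the central queries are independent $N(0,\Sigma)$ vectors. The next lemma completes the proof.

**Lemma 5.** *Let $0<\sigma\le1$ and $\|w-h\|\le3\sigma$, and let $\Sigma$ be as in (1). Let $x_1,\dots,x_N\sim N(0,\Sigma)$ be independent, with noisy answers $y_i$. With probability at least $1-e^{-d}$, the unit vector in the direction of $\Sigma^{-1}\sum_iy_ix_i$ is within $\kappa\sigma/2$ of $h$.*

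*Proof.* Put $\nu=\|\Sigma^{1/2}h\|$ and $c=(1-2\rho)\sqrt{2/\pi}$. Since $\|\Sigma^{1/2}w\|\le\sigma$ and $\Sigma\preceq I$, we have $\nu\le4\sigma$.

The vector $\tilde x_i=\Sigma^{-1/2}x_i$ is standard Gaussian, and $y_i$ is the noisy sign of $\langle\tilde x_i,\Sigma^{1/2}h\rangle$. Hence
$$\frac1N\sum_iy_i\tilde x_i=\frac c\nu\,\Sigma^{1/2}h+\xi,\qquad\mathbb E\xi=0 .$$
For a unit vector $v$, the variable $|y_i\langle\tilde x_i,v\rangle|$ is the absolute value of a standard Gaussian. The sub-Gaussian tail bound and a $1/2$-net of the sphere give $\|\xi\|=O(\sqrt{d/N})$ with probability at least $1-e^{-d}$. For large $c_0$, this gives $\|\xi\|\le c\kappa/128$.

The matrix $\Sigma^{-1/2}$ is the identity on $w^\perp$, and it stretches $w$ by a factor between $1$ and $1+\|w\|/\sigma$. So $\Sigma^{-1/2}\xi=\xi+tw$ with $|t|\le\|\xi\|/\sigma$. With $t'=\nu t/c$ we obtain
$$\frac{\nu}{cN}\,\Sigma^{-1}\sum_iy_ix_i=(1+t')h+\zeta,\qquad\zeta=\frac\nu c\,\xi+t'(w-h).$$
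Here $|t'|\le4\|\xi\|/c\le1/2$ and $\|\zeta\|\le16\sigma\|\xi\|/c\le\kappa\sigma/8$. After normalization, the distance to $h$ is at most $2\|\zeta\|/(1+t')\le\kappa\sigma/2$. ∎

### B Proof of Theorem 2

Lemma 5 with $w=0$ and $\sigma=1$ gives $\|\hat h_0-h\|\le\kappa/2$. By Theorem 1 and induction,
$$\|\hat h_j-h\|\le\kappa\sigma_{j+1}\qquad(0\le j\le J) \tag{3}$$
with probability at least $1-(3J+1)e^{-d/4}$. Together with (2), this proves part 1.

For part 2, note that Assumption 1 gives $J=o(d)$, so $m\le\mathrm{poly}(d)$. We call two distributions *close* if their total variation distance is negligible. Let $\psi_t$ be the density of $N(0,t^2)\bmod1$. Poisson summation gives
$$\sup|\psi_t-1|\le3e^{-2\pi^2t^2}\qquad(t\ge1/2), \tag{4}$$
which is negligible for $t\ge\tau/2$. Under $\mathcal L(w,\sigma)$, the density of $x$ is proportional to $\varphi(x)\,\psi_{\Gamma\sigma}(\Gamma\langle x,w\rangle)$.

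**Two tools.** Fix a coordinate $p$, called the *pivot*. For $u\in\mathbb R^d$ with $u_p=0$, $z\in\mathbb T$ and $f\in\mathbb R^d$, define a random vector $x=\mathrm{Lift}(u,z,f)$ as follows. Set $x_i=u_i$ for $i\ne p$. If $|f_p|\ge\tau/2$, draw $x_p$ from $N(0,1)$ conditioned on
$$\langle x,f\rangle+z\equiv0\pmod1 .$$
This is a one-dimensional discrete Gaussian. If $|f_p|<\tau/2$, draw $x_p$ from $N(0,1)$.

**Lemma 6.** *Let the coordinates $u_i$, $i\neq p$, be independent standard Gaussians.*

*(a) Suppose that $S_p=0$, $|f_p|\ge\tau/2$ and $z=\langle u,S\rangle+e\bmod1$, with independent $e\sim N(0,\beta^2)$. Then the law of $x$ is close to the law with density proportional to $\varphi(x)\psi_\beta(\langle x,S+f\rangle)$.*

*(b) If $z$ is uniform and independent of $u$, then for every $f$ the law of $x$ is close to $N(0,I_d)$.*

*Proof.* We may assume $|f_p|\ge\tau/2$. Put $y=f_px_p\bmod1$, so that $y\equiv-z-\langle u,f\rangle$. Given $u$, the density of $y$ is $\psi_\beta(y+\langle u,S+f\rangle)$ in case (a) and $1$ in case (b). If $x_p$ were standard Gaussian, then $y$ would have density $\psi_{|f_p|}$, and the law of $x_p$ given $y$ would be the same as in Lift. So the density of $x$ in the two cases is
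$$\frac{\varphi(x)\,\psi_\beta(\langle x,S+f\rangle)}{\psi_{|f_p|}(f_px_p)}\qquad\text{and}\qquad\frac{\varphi(x)}{\psi_{|f_p|}(f_px_p)} .$$
Now apply (4). ∎

**Lemma 7.** *Let $P$ and $P'$ be sequential experiments with the same transition rules, except at no more than $J$ steps. At such a step $l$, a vector is drawn from $N(\mu_l,\sigma_l^2I/d)$ under $P$ and from $N(\mu_l',\sigma_l^2I/d)$ under $P'$. Suppose that $\|\mu_l-\mu_l'\|\le\theta\sigma_l$ for every history. Then every event $E$ satisfies $P(E)^2\le e^{\theta^2dJ}P'(E)$.*

*Proof.* The likelihood ratio $dP/dP'$ has one factor for each such step. Under $P'$, the second moment of this factor given the history is $\exp(d\|\mu_l-\mu'_l\|^2/\sigma_l^2)\le e^{\theta^2d}$. Thus $\mathbb E_{P'}(dP/dP')^2\le e^{\theta^2dJ}$, and the Cauchy–Schwarz inequality gives the claim. ∎

**The secret.** Let $R=\Gamma/\tau=4\sqrt d/r$. Independently of $h$, draw $\lambda\in[1,1+\kappa\sigma_J]$ with density proportional to $\lambda^{d-1}$. Put $H=R\lambda h$.

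For uniform $h$, the vector $H$ is uniform on a shell whose volume is at least $\kappa\sigma_J$ times that of the ball of radius $R$. This ball contains a cube of side $8/r$. So for every $r$-spread prior, the density of $H$ is at most $8^{-d}/(\kappa\sigma_J)$.

Let the pivot $p$ be a coordinate that maximizes $|h_p|$. Define
$$s_i=\lfloor H_i\rfloor\ \ (i\ne p),\qquad s_p=0,\qquad F=H-s .$$
Then $\|s\|\le3R$. For each $p$, the vector $F$ lies in a box of volume $4R$. Hence every predictor $\hat s$ satisfies
$$\Pr[\hat s(p,F)=s]\le\frac{4dR\cdot8^{-d}}{\kappa\sigma_J}=8^{-d}\,2^{o(d)} . \tag{5}$$
To see this, integrate the density of $H$ at the point $\hat s(p,F)+F$ over the box, and sum over $p$.

**The hybrids.** Call a stage $l\ge1$ *coarse* if $\sigma_l\ge1/R$, and *fine* otherwise. The coarse stages come first. Experiment $E_j$ runs stages $0,\dots,j$ with the three changes below, and fills all later positions with independent Gaussian queries.

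1. Whenever an estimate $\hat h_l$ violates (3), it is replaced by $h$.
2. In a coarse stage, each query is drawn from $N(0,I_d)$.
3. In a fine stage $l$, put $f_l=\Gamma w_l-\tau s$. Each query is made from a fresh *honest pair* $(a,z)$, where
$$a\text{ is uniform in }\mathbb T^d,\qquad z=\langle a,s\rangle+e\bmod 1,\qquad e\sim N(0,\Gamma^2\sigma_l^2).$$
For $i\ne p$, draw $u_i$ from $N(0,1)$ conditioned on $\tau u_i\equiv a_i\pmod 1$. The query is $\mathrm{Lift}(u,z,f_l)$.

In changes 2 and 3, the layer index is then drawn from its conditional law given $x$ under $\mathcal L(w_l,\sigma_l)$.

We claim that $E_J$ is close to the real run. In the real run, (3) and all the bounds $\|g_l\|\le2\sqrt d$ hold except with negligible probability. While they hold, change 1 has no effect. Change 2 is negligible by (4), because $\Gamma\sigma_l\ge\tau$. In a fine stage,
$$|(f_l)_p|=\Gamma|(w_l)_p|\ge\tau R\,(d^{-1/2}-3\sigma_l)\ge\tau .$$
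Also, $(u_i)_{i\ne p}$ is close to standard Gaussian by (4), and $\langle a,s\rangle\equiv\langle u,\tau s\rangle$. So Lemma 6(a) with $S=\tau s$ shows that change 3 is negligible. Summing over the $m$ queries proves the claim.

If $j=0$ or stage $j$ is coarse, the queries of $E_j$ are exactly independent Gaussians. It remains to show that a monitor cannot distinguish $E_j$ from $E_{j-1}$ when stage $j$ is fine.

For a matrix $A\in\mathbb Z_q^{n\times d}$, a *lossy pair* at stage $l$ is
$$a=A^\top b/q+e'\bmod1,\qquad z=\langle b,As\rangle/q+e\bmod1 .$$
Here $b\in\mathbb Z_q^n$ is uniform, $e'\sim N(0,\alpha^2I_d)$ and $e\sim N(0,\Gamma^2\sigma_l^2)$, all fresh for each pair. Lossy pairs depend on $s$ only through $As\bmod q$.

**Lemma 8.** *Consider an experiment $E_j$ in which each fine stage uses honest pairs, or lossy pairs for a uniform matrix. In any set of its honest stages, replace the pairs by lossy pairs for one fresh uniform matrix $A$. Then the acceptance probability of every monitor changes negligibly.*

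*Proof.* First replace each uniform $a$ by $A^\top b/q+e'$, keeping $z=\langle a,s\rangle+e$. Once $h,\lambda,p$ and $s$ are fixed as advice, the whole experiment, including the oracle, is an efficient randomized function of the vectors $a$. So Assumption 1 applies to the at most $m$ pairs, one at a time.

We now have $z\equiv\langle b,As\rangle/q+\langle e',s\rangle+e$. Deleting the middle term shifts a Gaussian whose standard deviation is $\Gamma\sigma_l\ge\tau R\epsilon/2$. The cost in total variation is at most $\mathbb E|\langle e',s\rangle|/(\Gamma\sigma_l)\le6\alpha/(\tau\epsilon)$ per pair, which is negligible. ∎

**Lemma 9.** *In $E_j$, let all fine stages before $j$ use lossy pairs for a uniform matrix $A$. Let $V$ consist of $p$, $f_j$ and all queries before stage $j$. For large $d$, no function of $V$ equals $s$ with probability more than $2^{-d/2}$.*

*Proof.* Let $P$ be this experiment up to the choice of $w_j$. Let $P'$ be the same experiment, except that $w_l=\lambda h+\sigma_lg_l/\sqrt d$ in every fine stage $l\le j$. Because of change 1, every history satisfies
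$$\|\hat h_{l-1}-\lambda h\|\le\kappa\sigma_l+\kappa\sigma_J\le2\kappa\sigma_l .$$
So Lemma 7 applies with $\theta=2\kappa$, and $\theta^2dJ=d$.

Under $P'$ we have $f_l=\tau F+\Gamma\sigma_lg_l/\sqrt d$. Therefore $V$ is a function of $(p,F,A,As\bmod q)$ and of randomness independent of $(H,A)$. The matrix $A$ is independent of $H$, and $As\bmod q$ takes at most $q^n$ values. By (5), every predictor succeeds under $P'$ with probability at most $q^n8^{-d}2^{o(d)}=8^{-d}2^{o(d)}$. By Lemma 7, it succeeds under $P$ with probability at most $(e/8)^{d/2}2^{o(d)}\le2^{-d/2}$. ∎

We also use the generalized leftover hash lemma (Dodis et al. 2008). It states the following. Suppose that no function of $V$ equals $s$ with probability more than $\gamma$. Let $G$ be drawn independently from a universal family of hash functions with range of size $Q$. Then $(V,G,G(s))$ is within total variation $\frac12\sqrt{Q\gamma}$ of $(V,G,t)$, where $t$ is uniform and independent.

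We pass from $E_j$ to $E_{j-1}$ in six steps. Each changes the acceptance probability negligibly.

1. Use lossy pairs with matrix $A$ in all fine stages before $j$ (Lemma 8).
2. Use lossy pairs with an independent matrix $A'$ in stage $j$ (Lemma 8). The monitor's input is now generated from $(V,A',A's\bmod q)$ and independent randomness.
3. Replace $A's\bmod q$ by a uniform $t\in\mathbb Z_q^n$. The prime $q\ge1/\alpha$ exceeds $6R$ for large $d$, so distinct secrets are distinct modulo $q$ and $s\mapsto A's$ is a universal family. By Lemma 9, the cost is at most $\frac12(q^n2^{-d/2})^{1/2}$.
4. Each pair of stage $j$ is now $[A'\mid t]^\top b/q+(e',e)\bmod1$, where the uniform matrix $[A'\mid t]$ is independent of $V$. The standard deviation of $e$ is at least $\alpha$. Apply Assumption 1 once per pair, adding noise to the last coordinate, to replace the pairs by uniform points of $\mathbb T^{d+1}$.
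5. By (4) and Lemma 6(b), replace the queries of stage $j$ by independent Gaussians.
6. Restore honest pairs in the earlier stages (Lemma 8). The result is $E_{j-1}$.

There are at most $J\le d$ fine stages, so the total advantage is negligible. ∎

### C Proof of Theorem 3

The accuracy and the query count follow from (2) and (3) as before.

A uniform target can be written as $U(S,\tau)/\Gamma$, where $U$ is a uniformly random rotation and $S$ is as in Assumption 2. LS is equivariant under rotations, and $N(0,I_d)$ is invariant. We may therefore fix the best $U$, absorb it into the monitor, and take $h=(S,\tau)/\Gamma$.

Use the pivot $p=d$ and put $f_l=\Gamma w_l-(S,0)$. Define $E_j$ as in Appendix B, with change 1, but now treat all stages $l\ge1$ alike. Each query is $\mathrm{Lift}(u,z,f_l)$, where $(u,z)$ is a pair from Assumption 2 whose noise has been increased to standard deviation $\Gamma\sigma_l\ge\epsilon$.

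If $|(g_l)_d|\le\sqrt d/5$, then
$$|(f_l)_d|\ge\tau-\Gamma\sigma_l(\kappa+1/5)\ge\tau/2 .$$
By Lemma 6(a), $E_J$ is close to the real run. The queries of $E_0$ are independent Gaussians.

Suppose that a monitor distinguishes $E_j$ from $E_{j-1}$ with non-negligible advantage. Let $V$ consist of $f_j$ and the queries before stage $j$. Given $V$ and $S$, let $\Delta(V,S)$ be the acceptance probability when stage $j$ lifts fresh real pairs, minus that when it lifts pairs with uniform $z$. By Lemma 6(b), after negating the monitor if necessary, $\mathbb E\Delta\ge\eta$ for some $\eta=1/\mathrm{poly}(d)$ and infinitely many $d$.

Call $V$ *good* if $\Delta(V,S)\ge\eta/2$. This has probability at least $\eta/2$. Let $\Omega$ consist of $S$ and the pairs used before stage $j$. With probability at least $\eta/4$ over $\Omega$, we have $\Pr[V\text{ is good}\mid\Omega]\ge\eta/4$.

Fix such an $\Omega$. Let $P'$ be the experiment in which $w_l=h+\sigma_lg_l/\sqrt d$ at every stage. The $g_l$ are independent of $\Omega$, so Lemma 7 applies conditionally on $\Omega$, with $\theta=\kappa$. Since $e^{\kappa^2dJ}\le2^\ell$, it gives
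$$P'(V\text{ is good}\mid\Omega)\ge\eta^22^{-\ell}/16 .$$
Under $P'$ we have $f_l=(0,\tau)+\Gamma\sigma_lg_l/\sqrt d$. So $V$ can be sampled from the pairs alone, without knowing $S$.

This gives a distinguisher for Assumption 2.

1. From one fixed set of input pairs, sample $T=\lceil16d\,2^\ell/\eta^2\rceil$ independent copies of $V$ under $P'$.
2. Estimate the difference $\Delta$ for every copy, using one common set of $O((d+\log T)/\eta^2)$ further batches of $B$ input pairs.
3. Accept if some estimate exceeds $\eta/4$.

By Hoeffding's inequality and a union bound, all estimates are accurate to $\eta/5$ except with probability $e^{-d}$. On real pairs, the distinguisher therefore accepts with probability at least $\eta/4-2e^{-d}$. On pairs with uniform $z$, every difference being estimated is zero, so it accepts with probability at most $e^{-d}$. It uses polynomially many pairs and has size $2^\ell\mathrm{poly}(d)$, which contradicts Assumption 2. ∎

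### D Proof of Theorem 4

Normalize all queries to unit length. Draw $h$ uniformly, and then draw $h_0$ uniformly from the cap $\{v\in S^{d-1}:\|v-h\|\le4r\}$. Given $h_0$, the target is uniform on the cap of radius $4r$ around $h_0$.

The sphere has a $4r$-net with at most $(1+1/(2r))^d\le r^{-d}$ points. So this cap has measure at least $r^d$, and the prior given $h_0$ is $r$-spread. A cap of radius $\epsilon$ has measure at most $\epsilon^{d-1}$. Thus every unit vector $v$ satisfies
$$\Pr[\|h-v\|<\epsilon\mid h_0]\le\epsilon^{d-1}r^{-d}\le\epsilon^{d/4}. \tag{6}$$

**The monitor.** Let $K=\sqrt{2\ln(20m)}$. Call a query $x$ *near* if $|\langle x,h_0\rangle|\le4rK/\sqrt{d-1}$, and *far* otherwise. A uniform $x$ satisfies $\Pr[|\langle x,h_0\rangle|\le t]\le t\sqrt d$, so it is near with probability at most $5rK$.

The monitor accepts if more than $M=50mrK$ queries are near. By Markov's inequality, it accepts independent Gaussian queries with probability at most $1/10$. Suppose that its advantage is at most $1/10$ for every $h_0$. Then the learner makes more than $M$ near queries with probability at most $1/5$.

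**Far queries are predictable.** Write $h_0=h\cos\phi+v\sin\phi$, where $\cos\phi>0$ and $0\le\sin\phi\le4r$. Given $h$ and the learner's entire run, $v$ is a uniform unit vector in $h^\perp$.

If $h$ and $h_0$ label $x$ differently, then $|\langle x,h_0\rangle|\le4r|\langle x,v\rangle|$. For a far query this forces $|\langle x,v\rangle|>K/\sqrt{d-1}$, which has probability at most $2e^{-K^2/2}=1/(10m)$. So $h$ and $h_0$ agree on all far queries with probability at least $9/10$.

**Counting information.** Modify the oracle so that it uses $h$ for the first $\lfloor M\rfloor$ near queries and $h_0$ for all other queries, with the same noise. The run is unchanged with probability at least $7/10$. The learner therefore still succeeds with probability at least $2/3-3/10=11/30$.

Condition on $h_0$, the learner's coins and the past answers. These determine which vector the modified oracle uses next. An answer that uses $h_0$ carries no information about $h$. An answer that uses $h$ carries at most the capacity of the binary symmetric channel, which is at most $(1-2\rho)^2$ nats. By the chain rule,
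$$I(h;\hat h\mid h_0)\le(1-2\rho)^2M .$$
Fano's inequality and (6) now give
$$\frac{11}{30}\cdot\frac d4\ln\frac1\epsilon\le(1-2\rho)^2M+\ln2 .$$
Since $d\ge4$ and $\epsilon\le1/16$, we have $\ln2\le\frac d{16}\ln\frac1\epsilon$. Hence $(1-2\rho)^2M\ge\frac d{40}\ln\frac1\epsilon$. Substituting the value of $M$ yields
$$m\sqrt{\ln(20m)}\ge\frac{d\ln(1/\epsilon)}{2000\sqrt2\;r\,(1-2\rho)^2},$$
which contradicts the hypothesis of the theorem. ∎
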